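# How Large Can the Bernstein Order Be? Exact Asymptotics of the Gibbs Posterior in Distribution-on-Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Bayesian method of Ng [2024] for distribution-on-distribution regression, a monotone transport map is expanded in Bernstein polynomials of large order $K$, and a spike-and-slab prior is left to discard the surplus terms. We ask how large $K$ can be, how many terms survive, and what error results. With sample size $n$, learning rate $\omega$ and $N=n\omega$, the posterior collapses onto the identity map once $(\log K)/N$ exceeds an explicit constant. For large orders below this threshold, the rate depends on the logarithm of the entropy of the true map. It is exactly $N^{-1/3}$ if the derivative of the map lies in $L\log L$. Otherwise, provided the derivative is not zero almost everywhere, posterior draws are asymptotically optimal quantizers, and we find their error and their number of terms with exact constants. A single jump gives the rate $(N^{-1}\log\log N)^{1/3}$. We also determine the worst-case posterior risk over all monotone maps, up to constants, simultaneously in $n$, $\omega$ and $K$.

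## 1 INTRODUCTION

Optimal transport gives an interpretable way to regress one probability distribution on another. In the model of Ghodrati and Panaretos [2022a], the response is the image of the covariate under an unknown monotone map $T_0$ followed by a random deformation. Ng [2024] constructs a Gibbs posterior for this model, using Bernstein polynomials of order $K$ whose coefficients are normalized spike-and-slab variables. That paper proves contraction at rate $(n^{-1}\log n)^{1/2}$ when $K$ is fixed and $T_0$ is a polynomial of the assumed form. In practice it recommends a generous order, on the grounds that the spike removes what is not needed.

Two forces compete when this recommendation is followed. The hyperprior on the sparsity level makes sparse expansions cheap. At the same time, normalization and the law of large numbers put almost all of the prior mass next to the identity map. We ask what the posterior does under these two forces, and obtain three results.

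1. **A threshold for the order.** Let $a$ be the first parameter of the beta hyperprior. Large orders lead to $T_0$ or to the identity according to whether $a\log K$ is below or above $\frac N2\|T_0-\mathrm{id}\|_Q^2$, where $Q$ is the mean covariate distribution.
2. **Exact asymptotics below the threshold.** Each retained term costs the logarithm of the entropy of $T_0$, measured at the resolution of the posterior. When the entropy is infinite, the rescaled error and number of terms converge to explicit constants.
3. **The worst-case risk for every tuning.** With the prior of Ng [2024], no bounded learning rate gives the minimax rate, whatever the order. At a fixed learning rate and the best order, the error exceeds $n^{-1/3}$ by exactly a factor $(\log\log n)^{1/3}$.

None of these results requires $T_0$ to be a polynomial. For fully observed distributions they therefore also address the misspecified case, which Ng [2024] leaves open.

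Section 2 collects background and related work. Section 3 specifies the model and prior and states the theorems. Section 4 works through examples, and Section 5 lists what remains open. All proofs are in the supplementary material that follows the references.

## 2 BACKGROUND

### 2.1 MONOTONE MAPS AND THEIR ENTROPY

Let $\mathcal T$ be the set of nondecreasing maps from $[0,1]$ to itself, and let $\|\cdot\|$ be the Lebesgue $L^2$ norm. Each $T\in\mathcal T$ agrees almost everywhere with the distribution function of a probability measure $dT$ on $[0,1]$. We say that $T$ *has a jump* if $dT$ has an atom. This includes the cases $T(0+)>0$ and $T(1-)<1$.

Set $\mathrm{Ent}(T)=\int f\log f$ if $dT$ has a density $f$, and $\mathrm{Ent}(T)=\infty$ otherwise. The *entropy of $T_0$ at resolution $\delta$* is

$$H(\delta)=\inf\{\mathrm{Ent}(F):F\in\mathcal T,\ \|F-T_0\|\le\delta\}.$$

Lemma 1 shows that $H(\delta)$ increases to $\mathrm{Ent}(T_0)$ as $\delta\downarrow0$. It also shows that $H(\delta)\le2\log(1/\delta)$ for $\delta\le1$, and that this order is attained when $T_0$ has a jump.

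We use the following standard change of variables. A monotone map $T$ sends $\{T'=0\}$ to a null set. It sends a density $q$ on $\{0<T'<\infty\}$ to the density whose value at $T(x)$ is $q(x)/T'(x)$.

### 2.2 OPTIMAL QUANTIZATION

Let $Q$ be a probability measure on $[0,1]$ with density $q$, and write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. The distance from $T_0$ to the functions taking at most $r$ values is

$$\mathcal E_r=\min_{\mathcal C\subset[0,1],\,|\mathcal C|\le r}\|\mathrm{dist}(T_0(\cdot),\mathcal C)\|_Q\le\frac1{2r}.$$

This is the quantization error of the pushforward $T_0\#Q$. By Zador's theorem [Graf and Luschgy, 2000, Theorem 6.2], $r^2\mathcal E_r^2\to\frac1{12}(\int h^{1/3})^3$, where $h$ is the density of the absolutely continuous part of $T_0\#Q$. Changing variables gives

$$r\,\mathcal E_r\longrightarrow B:=\frac1{\sqrt{12}}\Big(\int_0^1\big(q\,T_0'^{\,2}\big)^{1/3}dx\Big)^{3/2}.\tag{1}$$

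### 2.3 BERNSTEIN POLYNOMIALS

Put $M=K+1$. Let $G_0\equiv1$, and for $1\le k\le K$ let $G_k$ be the distribution function of $\mathrm{Beta}(k,M-k)$. Then $G_k(x)=\mathbb P(\mathrm{Bin}(K,x)\ge k)$ and $\sum_{k=0}^KG_k(x)=1+Kx$. For a probability vector $\theta$, define

$$T_\theta=\sum_{k=0}^K\theta_kG_k .$$

Let $T^\circ_\theta$ be the distribution function with mass $\theta_k$ at $k/M$, and let $\bar T_\theta$ be the one that spreads this mass uniformly over $[k/M,(k+1)/M)$. The law $dG_k$ has mean $k/M$ and variance at most $1/(4M)$. Both functions are therefore within $K^{-1/2}$ of $T_\theta$ in $L^1$, so

$$\|T_\theta-T^\circ_\theta\|\le K^{-1/4},\qquad\|T_\theta-\bar T_\theta\|\le K^{-1/4}.\tag{2}$$

### 2.4 OTHER RELATED WORKS

Ghodrati and Panaretos [2022a] prove the rate $n^{-1/3}$ for the Fréchet least squares estimator. Ghodrati and Panaretos [2022b] show that it is minimax by embedding isotonic regression in the model, and our minimax lower bound adapts that idea. Nguyen et al. [2026] prove consistency of a generalized posterior for multivariate distributions.

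In Bayesian monotone regression, Chakraborty and Ghosal [2021] obtain $n^{-1/3}$ in $L^1$ and $(n^{-1}\log n)^{1/3}$ in empirical $L^2$ for projection posteriors. Upper bounds with logarithmic factors are also known for monotone densities [Salomond, 2014], and for monotone boundaries under compound Poisson priors [Reiß and Schmidt-Hieber, 2020]. We know of no earlier exact constant for the posterior error in this regression model, or of an earlier rate governed by the entropy of the true map.

Slab tails are known to matter for unbounded sparse signals [Castillo and van der Vaart, 2012]. Here they matter even though the parameter is bounded and the scale of the slab cancels.

Our proofs borrow the conditioning argument of Csiszár [1984], adaptive partitions in the style of Birman and Solomjak [1967], and the displacement interpolation of McCann [1997]. We pass from prior mass to upper bounds as in Zhang [2006], and to lower bounds in the spirit of Castillo [2008].

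### 2.5 ADDITIONAL NOTATIONS

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on the prior hyperparameters and the bounds in Assumption 2. We write $P^n$ for expectation over the sample.

## 3 DISTRIBUTION-ON-DISTRIBUTION REGRESSION AT LARGE ORDER

### 3.1 MODEL SPECIFICATION

The data are independent pairs $(\mu_i,\nu_i)$, $i\le n$, of probability measures on $[0,1]$, with common law $P$.

**Assumption 1.** *We have $\nu=\Xi\#(T_0\#\mu)$, where $T_0\in\mathcal T$ and $\Xi$ is a random element of $\mathcal T$, independent of $\mu$, with $\mathbb E\,\Xi(y)=y$ for all $y$.*

**Assumption 2.** *The measure $Q=\mathbb E\mu$ has a density with $\underline q\le q\le\bar q$, for fixed $0<\underline q\le1\le\bar q<\infty$.*

Set $\kappa(P)=\int\mathbb E[f_\mu^2]/q\,dx$ if $\mu$ almost surely has a density $f_\mu$, and $\kappa(P)=\infty$ otherwise. For $\kappa\in[1,\infty]$, let $\mathcal P_\kappa$ consist of the laws satisfying both assumptions with $\kappa(P)\le\kappa$. This bound holds whenever the covariate densities are bounded by $\kappa$, while $\kappa=\infty$ allows point masses. Define

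$$v_n=\min\{\kappa/n,\ n^{-2/3}\}.$$

Monotone couplings are optimal on the line, so the Wasserstein loss is

$$\ell_T(\mu,\nu)=\tfrac12d_{\mathcal W}^2(T\#\mu,\nu)=\tfrac12\int(T-\Xi\circ T_0)^2\,d\mu .$$

Consequently $P(\ell_T-\ell_{T_0})=\frac12\|T-T_0\|_Q^2$. With $R_n(T)=n^{-1}\sum_i\ell_T(\mu_i,\nu_i)$, the Gibbs posterior is

$$\Pi_n(d\theta)\propto e^{-NR_n(T_\theta)}\,\Pi(d\theta),\qquad N=n\omega .$$

### 3.2 PRIOR SPECIFICATION

Draw $p\sim\mathrm{Beta}(a,b)$, and make each index $k\in\{0,\dots,K\}$ active independently with probability $p$. Active indices receive independent draws $u_k$ from the *slab*, and inactive ones receive $u_k=0$. Set $\theta_k=u_k/\sum_ju_j$. Let $s$ be the number of active indices, and put $T_\theta\equiv0$ when $s=0$.

Our main case is the $\mathrm{Beta}(\alpha,\beta)$ slab. The choice $\alpha=\beta=1$ is the default prior of Ng [2024], and other choices give that paper's alternative prior with common parameters. For comparison we also treat the standard exponential slab, **for which we set $\alpha=0$** in all formulas.

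### 3.3 CONCENTRATION OF POSTERIOR DISTRIBUTION

#### 3.3.1 A Fixed Transport Map

Fix $P\in\mathcal P_\kappa$, and let $\omega$ and $K$ vary with $n$ so that $N\to\infty$. Define

$$D=\tfrac12\|T_0-\mathrm{id}\|_Q^2,\qquad\rho_n=1+\alpha\log\big(e+H(N^{-1/3})\big),\qquad\varepsilon_n=(\rho_n/N)^{1/3}.$$

**Theorem 1.** *Suppose that $B>0$, that $v_n=O(N^{-2/3})$, and that*

$$K^{-1/4}=o(\varepsilon_n),\qquad\limsup_n\frac{a\log K}N<D .$$

*(a) If the slab is a beta distribution and $\mathrm{Ent}(T_0)=\infty$, then $\rho_n\to\infty$, and for every $\eta>0$,*

$$P^n\Pi_n\Big(\Big|\frac{\|T_\theta-T_0\|_Q}{\varepsilon_n}-B^{1/3}\Big|+\big|s\,\varepsilon_n-B^{2/3}\big|>\eta\Big)\to0 .$$

*If $T_0$ has a jump, then $\rho_n\sim\alpha\log\log N$.*

*(b) If $\mathrm{Ent}(T_0)<\infty$ or the slab is exponential, then for every $C_n\to\infty$,*

$$P^n\Pi_n\Big(N^{1/3}\|T_\theta-T_0\|_Q\ \text{ and }\ N^{-1/3}s\ \text{ both lie in }[C_n^{-1},C_n]\Big)\to1 .$$

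The condition $B>0$ says that $T_0'$ is not zero almost everywhere. The condition on $v_n$ holds for every bounded learning rate, and for $\omega=O(\sqrt n)$ when $\kappa<\infty$. The limits in part (a) depend on neither the noise law nor the order.

In part (a), $s\|T_\theta-T_0\|_Q\to B$. Comparison with (1) shows that a posterior draw is asymptotically as accurate as the best function with $s$ values.

The role of entropy can be seen at a jump. A bounded slab cannot make one coefficient much larger than a typical one, so a jump must be built from many terms placed close together. Each placement costs about $\log N$ in log prior mass. The cheaper course is to use fewer terms at the jump and to shrink all the other slab variables by a factor of about $\log N$. This costs $\alpha\log\log N$ for every term in the expansion.

**Theorem 2.** *If $\liminf_n(a\log K)/N>D$, then for either slab and every $t>0$,*

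$$P^n\Pi_n\big(\|T_\theta-\mathrm{id}\|_Q>t\big)\to0 .$$

The upper limit on $K$ in Theorem 1 is therefore sharp, including its constant.

#### 3.3.2 The Worst Case over Monotone Maps

**Theorem 3.** *Let $\varrho_N=1+\alpha\log\log N$. Uniformly over $n\ge1$, $N\ge3$, $K\ge2$ and $\kappa\in[1,\infty]$,*

$$\sup_{P\in\mathcal P_\kappa}P^n\!\int\|T_\theta-T_0\|_Q^2\,d\Pi_n\ \asymp\ v_n+\frac1{\sqrt K}+\min\Big\{1,\frac{\log K}N\Big\}+\Big(\frac{\varrho_N}N\Big)^{2/3}.$$

*Moreover, every estimator has worst-case squared $L^2(Q)$ risk at least $cv_n$ over $\mathcal P_\kappa$.*

The four terms come from sampling, Bernstein smoothing, attraction to the identity, and the cost of active terms. For a beta slab, Theorem 3 gives necessary and sufficient conditions for the minimax rate:

| Design class | Minimax risk | Attained if and only if |
|---|---|---|
| $\kappa=\infty$ | $n^{-2/3}$ | $K\gtrsim n^{4/3}$ and $\omega\gtrsim\log\log n+n^{-1/3}\log K$ |
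| $\kappa<\infty$ fixed | $n^{-1}$ | $K\gtrsim n^2$ and $\omega\gtrsim\sqrt n\log\log n+\log K$ |

Thus the learning rate must increase with $n$, whereas Ng [2024] lets it decrease. With the exponential slab, $\log\log n$ is replaced by $1$.

## 4 EXAMPLES

Take the uniform slab, $a=1$, uniform $Q$, and a fixed small learning rate. The map $T_0(x)=(1+x)/2$ belongs to the Bernstein model of every order, with $\theta_0=1/2$ and $\theta_k=1/(2K)$ for $k\ge1$. It has a jump at $0$, and $B=48^{-1/2}$, $D=1/24$. For any fixed $\eta\in(0,1)$ we obtain the following.

| Order | Error $\lVert T_\theta-T_0\rVert$ of a posterior draw |
|---|---|
| fixed | $O((n^{-1}\log n)^{1/2})$, by Ng [2024] |
| $N^{4/3}\le K\le e^{(1-\eta)N/24}$ | $\sim48^{-1/6}(N^{-1}\log\log N)^{1/3}$ |
| $K\ge e^{(1+\eta)N/24}$ | $\to12^{-1/2}$ |

In the middle regime, $s\sim48^{-1/3}(N/\log\log N)^{1/3}$. The spike does discard almost every basis function, but it does not restore the parametric rate, even for this correctly specified linear map.

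The map $x^2$ has finite entropy, so its rate at large order is $N^{-1/3}$. The map $w+(1-w)x^2$ incurs the iterated logarithm for every $w\in(0,1)$, with a constant that stays bounded away from zero as $w\downarrow0$. The continuous map $1/\log(e/x)$ has infinite entropy and also falls under Theorem 1(a).

## 5 DISCUSSION

Two parts of the prior control its behavior at large order. The hyperprior on $p$ sets the point of collapse, and the boundedness of the slab makes the rate depend on entropy. The hyperprior is essential. If $p$ is held fixed, the proof of Theorem 2 shows that collapse already occurs when $K/N\to\infty$.

Several cases remain open. We do not identify a limiting constant in Theorem 1(b), and we do not treat the critical case $a\log K\sim DN$. For orders below the range of Theorem 1, our sharp result is the worst-case one. We also assume fully observed distributions. Finally, iterated logarithms grow very slowly, so the constants in Theorem 1(a) should not be read as numerical predictions at practical sample sizes.

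---

# Supplementary Material

## A PROOFS

### A.1 PRELIMINARY LEMMAS

Given $s\ge1$, list the active indices in random order as $k_1,\dots,k_s$. They form a sample without replacement from $\{0,\dots,K\}$, independent of their slab variables $U_1,\dots,U_s$. Thus $T_\theta=\sum_j\vartheta_jG_{k_j}$ with $\vartheta_j=U_j/\sum_iU_i$. For nonnegative functions $g_j$, Carlen et al. [2006, Theorem 1.1 and (1.4)] prove

$$\mathbb E\prod_{j=1}^sg_j(k_j)\le\prod_{j=1}^s\Big(\frac1M\sum_{k=0}^Kg_j(k)^2\Big)^{1/2}.\tag{3}$$

Since $\Pi(p\le t)\le Ct^a$, we also have, for $0<\lambda\le1$,

$$\int e^{-\lambda s}\,d\Pi=\mathbb E\big(1-p(1-e^{-\lambda})\big)^M\le\mathbb Ee^{-Mp\lambda/2}\le C(K\lambda)^{-a}.\tag{4}$$

**Lemma 1.** *The function $H$ is nonincreasing and has the following properties.*

*(i) $H(\delta)\to\mathrm{Ent}(T_0)$ as $\delta\downarrow0$.*

*(ii) $H(t\delta)\le H(\delta)+2\log(1/t)$ for $0<t\le1$. In particular, $H(\delta)\le2\log(1/\delta)$ for $\delta\le1$.*

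*(iii) If $dT_0$ has an atom of mass $w$, then $\liminf_{\delta\downarrow0}H(\delta)/\log(1/\delta)\ge w$.*

*Proof.* (i) Clearly $H\le\mathrm{Ent}(T_0)$. Convergence of distribution functions in $L^2$ implies weak convergence, and relative entropy is weakly lower semicontinuous.

(ii) For distribution functions $F,G$ on $[0,1]$, the change of variables in Section 2.1 and Fubini's theorem give, respectively,

$$\mathrm{Ent}(F)=-\int_0^1\log(F^{-1})'(y)\,dy,$$

$$\|F-G\|^2=2\iint_{y<y'}\Big[\big(G^{-1}(y)-F^{-1}(y')\big)_++\big(F^{-1}(y)-G^{-1}(y')\big)_+\Big]dy\,dy'.$$

The second formula shows that $\|F-G\|^2$ is convex in $F^{-1}$, a known property of the energy distance [see Peyré, 2025].

Suppose $\|F-T_0\|\le\delta$, and define $F_t^{-1}=(1-t^2)T_0^{-1}+t^2F^{-1}$. Convexity gives $\|F_t-T_0\|\le t\delta$. Since $(F_t^{-1})'\ge t^2(F^{-1})'$ almost everywhere, $\mathrm{Ent}(F_t)\le\mathrm{Ent}(F)+2\log(1/t)$. The last assertion follows because $H(1)=\mathrm{Ent}(\mathrm{id})=0$.

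(iii) Let the atom be at $x_0$, and regard distribution functions as defined on $\mathbb R$. If $\|F-T_0\|\le\delta$, each of $(x_0-\delta,x_0)$ and $(x_0,x_0+\delta)$ contains a point where $|F-T_0|\le\sqrt\delta$. So $dF$ gives mass at least $w-2\sqrt\delta$ to an interval of length $2\delta$. For small $\delta$, the data processing inequality yields $\mathrm{Ent}(F)\ge(w-2\sqrt\delta)\log\frac1{2\delta}-\log2$. □

**Lemma 2.** *For $0<\eta\le1$, let*

$$\Delta_n(\eta)=\sup_{T\in\mathcal T}\Big\{\big|R_n(T)-R_n(T_0)-\tfrac12\|T-T_0\|_Q^2\big|-\eta\|T-T_0\|_Q^2\Big\}.$$

*Then $\Delta_n(\eta)\ge0$ and $P^n\Delta_n(\eta)\le Cv_n/\eta$ for all $P\in\mathcal P_\kappa$.*

*Proof.* Taking $T=T_0$ shows nonnegativity. Suppose first that $\kappa<\infty$. Put $h=T-T_0$, $q_n=n^{-1}\sum_if_{\mu_i}$ and $Z_n=n^{-1}\sum_if_{\mu_i}\cdot(\Xi_i\circ T_0-T_0)$. The expression inside the absolute value equals $\int[\frac12h^2(q_n-q)-hZ_n]\,dx$. Since $|h|\le1$,

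$$\Delta_n(\eta)\le\frac1{4\eta}\int\frac{(\frac12|q_n-q|+|Z_n|)^2}q\,dx .$$

Both $q_n-q$ and $Z_n$ are centered, with pointwise variance at most $\mathbb Ef_\mu^2/n$. This gives the bound $C\kappa/(\eta n)$.

For the other bound, let $g_T=\ell_T-\ell_{T_0}$. Then $|g_T|\le\frac12$ and $|g_T-g_{T'}|\le\int|T-T'|\,d\mu$, so $Pg_T^2\le\|T-T_0\|_Q^2$. The class $\mathcal T$ has $L^2(Q)$ bracketing entropy at most $C/\delta$ at radius $\delta$ [van der Vaart and Wellner, 1996, Theorem 2.7.5]. The same therefore holds for $\{g_T\}$ in $L^2(P)$.

Let $V(\delta)$ be the supremum of $|n^{-1}\sum_ig_T(\mu_i,\nu_i)-Pg_T|$ over $\|T-T_0\|_Q\le\delta$, where $\delta\le2$. The bracketing maximal inequality [van der Vaart and Wellner, 1996, Lemma 3.4.2] and the variance bound for bounded empirical processes [Boucheron et al., 2013, Theorem 11.10] give

$$P^nV(\delta)\lesssim\sqrt{\delta/n}+\frac1{n\delta},\qquad\mathrm{Var}\,V(\delta)\lesssim\frac{P^nV(\delta)+\delta^2}n .$$

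Take $\delta_j=2^jn^{-1/3}$ for $j\ge0$, stopping at the first $\delta_j\ge1$. Then $P^nV(\delta_j)^2\lesssim2^jn^{-4/3}$. Using $(x-y)_+\le x^2/(4y)$ on each shell,

$$\Delta_n(\eta)\le V(\delta_0)+\sum_{j\ge1}\frac{V(\delta_j)^2}{4\eta\,\delta_{j-1}^2}.$$

The right side has expectation at most $Cn^{-2/3}/\eta$. □

The next lemma measures the attraction of the prior to the identity.

**Lemma 3.** *For either slab, the following hold.*

*(i) $\Pi(\|T_\theta-\mathrm{id}\|_Q^2\le C/K)\ge c$.*

*(ii) Let $F\in\mathcal T$, $d=\|F-\mathrm{id}\|_Q$ and $2/K\le t\le d$. The event $\{\|T_\theta-F\|_Q\le d-t\}$ has prior probability at most $e^{-ct^2s}$ given $s$, and at most $C(Kt^2)^{-a}$ unconditionally.*

*Proof.* (i) We have $\Pi(s\ge M/2)\ge\frac12\Pi(p\ge\frac12)$. Given $s\ge1$, the Paley–Zygmund inequality for $\sum U_j$ and Markov's inequality for $\sum U_j^2$ show that $\sum\vartheta_j^2\le C/s$ with probability at least $c$.

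Given the weights, $T_\theta(x)$ has mean $(1+Kx)/M$, which is within $1/M$ of $x$. Its variance is at most $\sum\vartheta_j^2$, because sampling without replacement gives nonpositive covariances. Integrate against $Q$ and apply Markov's inequality.

(ii) The conditional bound is trivial for $s=0$. Otherwise put $\phi(k)=\langle G_k-\mathrm{id},F-\mathrm{id}\rangle_Q/d$. Then $|\phi|\le1$, and the average of $\phi$ over $k$ is at most $1/M\le t/2$. On the event in question, $\sum_jU_j(\phi(k_j)-t)\ge0$.

The function $\Lambda(z)=\mathbb Ee^{zU}$ satisfies $\Lambda(z)^2\le1+2z\,\mathbb EU+Cz^2$ for $|z|\le\frac12$. For $0<\lambda\le\frac14$, Chernoff's inequality and (3) bound the conditional probability by

$$\Big(\frac1M\sum_k\Lambda\big(\lambda(\phi(k)-t)\big)^2\Big)^{s/2}\le\big(1-\lambda t\,\mathbb EU+C\lambda^2\big)^{s/2}.$$

Take $\lambda$ to be a small multiple of $t$. The unconditional bound follows from (4). □

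### A.2 PRIOR MASS NEAR THE TRUE MAP

The next two lemmas show, from opposite sides, that each active term costs $\alpha\log(e+H)$ up to an additive constant.

**Lemma 4.** *For a beta slab and all $\delta>0$,*

$$\Pi\big(\|T_\theta-T_0\|\le\delta\mid s\big)\le\Big(C\,\big(e+H(\delta+K^{-1/4})\big)^{-\alpha}\Big)^s .$$

*Proof.* Assume $s\ge1$, and condition on $U_1,\dots,U_s$. Let $\delta'=\delta+K^{-1/4}$. By (2), it suffices to bound the probability $\pi$ of the event $E=\{\|\bar T_\theta-T_0\|\le\delta'\}$. We may assume $\pi>0$.

Let $f_j$ be the density of $k_j$ given $E$, relative to the uniform law on $\{0,\dots,K\}$. Put $I_j=M^{-1}\sum_kf_j(k)\log f_j(k)\ge0$. Inequality (3) and Jensen's inequality give

$$1\ge\mathbb E\prod_jf_j(k_j)^{1/2}\ge\pi\,\mathbb E\Big[\prod_jf_j(k_j)^{1/2}\,\Big|\,E\Big]\ge\pi\exp\Big(\frac12\sum_jI_j\Big).$$

Balls are convex, so $F=\mathbb E[\bar T_\theta\mid E]$ satisfies $\|F-T_0\|\le\delta'$. Its density equals $\sum_j\vartheta_jf_j(k)$ on $[k/M,(k+1)/M)$. By convexity of entropy and because $U_j\le1$,

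$$H(\delta')\le\mathrm{Ent}(F)\le\sum_j\vartheta_jI_j\le\frac{\sum_jI_j}{\sum_jU_j}.$$

Hence $\pi\le\exp(-\frac12H(\delta')\sum_jU_j)$. Now integrate over the independent $U_j$, using $\mathbb Ee^{-zU}\le C(1+z)^{-\alpha}$ for $z\ge0$. □

**Lemma 5.** *For either slab, every $T_0\in\mathcal T$, and all integers $r\ge1$, $m\ge4$ and $K\ge m^4$,*

$$\log\Pi\big(\|T_\theta-T_0\|_Q\le\mathcal E_r+C/m\big)\ge-a\log K-\alpha r\log\big(e+H(1/m)\big)-Cm .$$

*Proof.* Write $H=H(1/m)$ and $L=\lceil H\rceil+1\le e+H$.

*Step 1: a regular approximation.* Choose a distribution function within $1/m$ of $T_0$ with entropy at most $H+\frac12$. Let $F$ be its linear interpolant on the grid of mesh $m^{-2}$. Interpolation moves the function by at most $m^{-2}$ in $L^1$, and does not increase entropy. Since $x\log x\ge-1/e$, the density $f=F'$ satisfies

$$\|F-T_0\|\le2/m,\qquad f\le m^2,\qquad\int f\log_+f\le L .$$

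*Step 2: a partition.* For an interval, write $l$ for its length and $w$ for its $dF$-mass. Partition $[0,1)$ from left to right into half-open cells, each as long as possible subject to

$$lw^2\le m^{-3},\qquad w\le L/m .$$

Every cell except possibly the last attains equality in one of these constraints, and hence has $l\ge m^{-3}$. At most $m$ cells attain the first equality, since $\sum l^{1/3}w^{2/3}\le1$ by Hölder's inequality. At most $m$ attain the second.

If the last cell is shorter than $m^{-3}$, its mass is at most $1/m$, and we merge it with its predecessor. The merged cell has $lw^2\le8m^{-2}$. The resulting cells $[t_{j-1},t_j)$ satisfy

$$l_j\ge m^{-3},\qquad w_j\le\frac{2L}m,\qquad\sum_jl_jw_j^2\le\frac C{m^2},\qquad\sum_j\log_+\frac1{ml_j}\le3m.\tag{5}$$

Only the last inequality needs explanation. There are three kinds of cell.

- If $lw^2=m^{-3}$, then $\log_+\frac1{ml}=2\log_+(mw)\le mw$. These cells contribute at most $m$.
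- If $w=L/m$, then $\log_+\frac1{ml}\le\frac mL\,w\log_+\frac wl\le\frac mL\int_{\rm cell}f\log_+f$ by Jensen's inequality. These cells contribute at most $m$.
- The last cell contributes at most $2\log m\le m$.

*Step 3: target levels.* Round an optimal $r$-point quantizer of $T_0\#Q$ to the nearest multiples of $1/m$. Add the point $1$ and all multiples of $L/m$ in $[0,1]$, and call the resulting set $\mathcal C$. Let $g$ be the nearest-point map onto $\mathcal C$, with ties resolved downward. It is nondecreasing, fixes $0$ and $1$, and moves points by at most $L/(2m)$.

Call cell $j$ *used* if $g(F(t_{j-1}))<g(F(t_j))$. If $\sigma$ cells are used, the distinct values of $g(F(t_j))$ are $0=c_0<\dots<c_\sigma=1$, and

$$1\le\sigma\le\min\{m,\ r+m/L+1\},\qquad1/m\le c_i-c_{i-1}\le3L/m .$$

Let $E$ be the event that the following two conditions hold.

1. Each used cell contains exactly one point $k/M$ with $k$ active, and no other index is active.
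2. With the active weights listed from left to right, the $i$th partial sum is within $1/(4m)$ of $c_i$ for each $i<\sigma$.

On $E$, for $x$ in cell $j$, the value $T^\circ_\theta(x)$ is within $1/(4m)$ of $g(F(t))$ for an endpoint $t$ of that cell. Therefore

$$|T^\circ_\theta(x)-T_0(x)|\le\mathrm{dist}(T_0(x),\mathcal C)+2|F(x)-T_0(x)|+2w_j+\frac1{4m}.$$

By (2), (5) and Assumption 2, $\|T_\theta-T_0\|_Q\le\mathcal E_r+C/m$ on $E$.

*Step 4: the locations.* Restricting $p$ to $[m/M,2m/M]$ shows that any given set of $\sigma$ indices is the active set with probability at least $cK^{-a}(m/M)^\sigma e^{-4m}$. Cell $j$ contains at least $Ml_j/2$ points $k/M$. By (5), the first condition has probability at least

$$cK^{-a}e^{-4m}\prod_{j\text{ used}}\frac{ml_j}2\ge K^{-a}e^{-Cm}.$$

*Step 5: the weights.* The second condition describes a box of volume $(2m)^{1-\sigma}$, on which every weight $\vartheta_i$ lies in $[1/(2m),4L/m]$. For the exponential slab the partial sums have constant density $(\sigma-1)!$, so the box has probability at least $e^{-2m}$.

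A beta slab has density at least $cu^{\alpha-1}$ on $(0,\frac12]$. Substitute $U_i=S\vartheta_i$, which has Jacobian $S^{\sigma-1}$, and integrate over $S\le m/(8L)$. On the box, the density of the partial sums is then at least

$$\frac{c^\sigma}{\alpha\sigma}\Big(\frac m{8L}\Big)^{\alpha\sigma}\prod_i\vartheta_i^{\alpha-1}=\frac{(cm)^\sigma}{\alpha\sigma}(8L)^{-\alpha\sigma}\prod_i(m\vartheta_i)^{\alpha-1}.$$

Since $2^{-m}\le\prod_i(m\vartheta_i)\le\exp(\sum_im\vartheta_i)=e^m$, the box has probability at least $e^{-Cm}L^{-\alpha\sigma}$. Finally, Lemma 1 gives $L\le2+2\log m$, so $\sigma\log L\le r\log L+Cm$. Combining this with Step 4 proves the lemma. □

### A.3 PROOF OF THEOREM 1

In this section and the next, constants may also depend on $P$ and on the sequences $\omega$ and $K$. Define

$$X=\frac{\|T_\theta-T_0\|_Q}{\varepsilon_n},\qquad Y=s\varepsilon_n,\qquad A_n=N\varepsilon_n^2=\frac{\rho_n}{\varepsilon_n}=N^{1/3}\rho_n^{2/3}.$$

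Lemma 1 gives $\varepsilon_n\to0$, so $A_n=o(N)$. Let $W=\exp\{-N(R_n(T_\theta)-R_n(T_0))\}$ and $\Gamma(E)=K^a\int_EW\,d\Pi$. Then $\Pi_n(E)=\Gamma(E)/\Gamma(\Theta)$, where $\Theta$ is the whole parameter space. For each fixed $\eta$, Lemma 2 yields

$$\big|\log W+\tfrac12A_nX^2\big|\le\eta A_nX^2+N\Delta_n(\eta),\qquad N\Delta_n(\eta)=O_P(N^{1/3}).\tag{6}$$

This is the only use of the hypothesis on $v_n$.

The function $T^\circ_\theta$ takes at most $s+1$ values. By (1), (2) and $K^{-1/4}=o(\varepsilon_n)$, for each fixed $y>0$ and uniformly in $\theta$,

$$Y\le y\quad\Longrightarrow\quad X\ge B/y-o(1).\tag{7}$$

*Tail bounds.* Choose $d_0<\|T_0-\mathrm{id}\|_Q$ and $\eta_0\in(0,\frac14]$ with $(\frac12-\eta_0)d_0^2>\limsup(a\log K)/N$. Let $\mathcal B=\{\|T_\theta-T_0\|_Q\le d_0\}$. For large $n$, (6) gives $\Gamma(\mathcal B^c)\le\exp\{-cN+N\Delta_n(\eta_0)\}$.

Lemma 3(ii) gives $\Pi(\mathcal B\mid s)\le e^{-2\lambda s}$ for a fixed $\lambda\in(0,1]$. By (4), $\Pi(\mathcal B,\ s\ge t)\le CK^{-a}e^{-\lambda t}$ for all $t\ge0$. Hence, simultaneously for all $x,y>0$,

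$$\begin{aligned}\Gamma(X>x)&\le Ce^{N\Delta_n(\eta_0)}\big(e^{-A_nx^2/4}+e^{-cN}\big),\\ \Gamma(Y>y)&\le Ce^{N\Delta_n(\eta_0)}\big(e^{-\lambda y/\varepsilon_n}+e^{-cN}\big).\end{aligned}\tag{8}$$

*Proof of (b).* Here $\rho_n$ is bounded, so $A_n\asymp\varepsilon_n^{-1}\asymp N^{1/3}$. Lemma 5 with $r=m=\lceil1/\varepsilon_n\rceil$, together with (6), gives $\Gamma(\Theta)\ge\exp\{-O_P(N^{1/3})\}$. By (8), $X$ and $Y$ are tight under $P^n\Pi_n$.

By (7), an upper bound on $Y$ gives a positive lower bound on $X$. Also, $X\le x$ forces $Y>B/(2x)$ for large $n$. Thus $1/X$ and $1/Y$ are tight too, which proves (b).

*Proof of (a).* Lemma 1 shows that $\rho_n\to\infty$, and that $\rho_n\sim\alpha\log\log N$ when there is a jump. In particular, $N\Delta_n(\eta)=o_P(A_n)$.

For fixed $t>0$, Lemma 1(ii) gives $|H(t\varepsilon_n)-H(N^{-1/3})|\le2|\log t|+\log\rho_n$. Since $e+H(N^{-1/3})=e^{(\rho_n-1)/\alpha}$, it follows that

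$$\alpha\log\big(e+H(t\varepsilon_n)\big)=\rho_n+O(1).\tag{9}$$

Apply Lemma 5 with $r=\lceil B^{2/3}/\varepsilon_n\rceil$ and $m=\lceil1/(\eta\varepsilon_n)\rceil$, for fixed $\eta>0$. We have $m=o(A_n)$, and $K\ge m^4$ eventually. By (1) and (9),

$$\Pi\big(X\le B^{1/3}+C\eta+o(1)\big)\ge K^{-a}\exp\{-A_n(B^{2/3}+o(1))\}.$$

Use (6) and let $\eta\downarrow0$ to obtain

$$\Gamma(\Theta)\ge\exp\{-A_n(J_*+o_P(1))\},\qquad J_*=\tfrac32B^{2/3}.\tag{10}$$

In the other direction, fix $x>0$. Lemma 4, Assumption 2 and (9) give $\Pi(X\le x\mid s)\le e^{-(\rho_n-C)s}$ for large $n$. Applying (4) with $\lambda=1$, we get, for each fixed $y\ge0$,

$$\Pi(X\le x,\ Y\ge y)\le CK^{-a}\exp\{-(\rho_n-C-1)y/\varepsilon_n\}.$$

Combine this with (6) and let $\eta\downarrow0$. For fixed $0\le x'\le x$,

$$\Gamma(x'\le X\le x,\ Y\ge y)\le\exp\{-A_n(\tfrac12x'^2+y+o_P(1))\}.\tag{11}$$

Choose $x_0,y_0$ with $\min\{x_0^2/4,y_0\}>J_*$. By (8), (10) and (11), the posterior probability that $(X,Y)$ lies outside $[0,x_0]\times[0,y_0]$ tends to zero in probability.

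On $\{x,y\ge0:xy\ge B\}$, the function $x^2/2+y$ has minimum $J_*$, attained only at $(B^{1/3},B^{2/3})$. Remove an open neighborhood of this point from the rectangle. Every remaining point is of one of two types.

- If $xy<B$, then by (7) the point has a neighborhood that $(X,Y)$ cannot enter for large $n$.
- If $x^2/2+y>J_*$, then by (10) and (11) the point has a neighborhood whose posterior probability tends to zero in probability.

The remaining set is compact, so finitely many such neighborhoods cover it. Bounded convergence completes the proof. □

### A.4 PROOF OF THEOREM 2

The hypothesis forces $K\to\infty$. The class $\mathcal T$ is totally bounded in $L^2(Q)$. So $\{T\in\mathcal T:\|T-\mathrm{id}\|_Q>t\}$ is covered by finitely many balls of radius $t/2$ with centers in that set. Applying Lemma 3(ii) to each ball gives

$$\Pi(\|T_\theta-\mathrm{id}\|_Q>t)\le C_tK^{-a}.$$

By Lemma 2, $\Delta_n(\eta)=o_P(1)$ for each $\eta$, and $W\le e^{N\Delta_n(1/2)}$ everywhere. On the event of Lemma 3(i), $\frac12\|T_\theta-T_0\|_Q^2=D+o(1)$, so $\int W\,d\Pi\ge c\exp\{-N(D+o_P(1))\}$. Therefore

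$$\Pi_n(\|T_\theta-\mathrm{id}\|_Q>t)\le C_t\exp\{-a\log K+N(D+o_P(1))\},$$

which tends to zero in probability. Bounded convergence gives the claim. □

If $p$ is a fixed constant, the right side of (4) is replaced by $e^{-Kp\lambda/2}$, and the prior probability above is at most $C_te^{-c_tK}$. Since $|\log W|\le N/2$, collapse then follows from $K/N\to\infty$, as stated in Section 5.

### A.5 PROOF OF THEOREM 3

Write $\mathcal R$ for the supremum in the theorem. Always $\mathcal R\le1$.

*Upper bound.* Let $m=\lfloor\min\{K^{1/4},(N/\varrho_N)^{1/3}\}\rfloor$. If $m<4$, the claimed bound is trivial. Otherwise Lemma 1(ii) and Lemma 5, with $r=m$, show that $E=\{\|T_\theta-T_0\|_Q\le C/m\}$ satisfies

$$-\log\Pi(E)\le a\log K+Cm\varrho_N .$$

The Gibbs posterior minimizes $\pi\mapsto N\int R_n\,d\pi+\mathrm{KL}(\pi\,\|\,\Pi)$ over probability measures. Comparing it with $\Pi(\cdot\mid E)$ and taking expectations gives

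$$P^n\!\int\big(R_n(T_\theta)-R_n(T_0)\big)\,d\Pi_n\le\frac C{m^2}+\frac{a\log K+Cm\varrho_N}N .$$

The integrand is at least $\frac14\|T_\theta-T_0\|_Q^2-\Delta_n(\frac14)$. Lemma 2 and the choice of $m$ give the upper bound.

It remains to bound $\mathcal R$ from below by each of the four terms.

*The term $v_n$.* Let $J=\lfloor\min\{\kappa,n^{1/3}\}\rfloor$. Divide $[0,1]$ into $J$ equal intervals, and let $\mu$ be uniform on one of them, chosen uniformly at random. Then $q=1$ and $\kappa(P)=J$. Let $\Xi(y)=\mathbf 1\{\zeta\le y\}$ with $\zeta$ uniform on $(0,1)$. For $\tau\in\{0,1\}^J$, let $T_0$ take the value

$$\frac14+\frac{j-1}{2J}+\frac{\tau_j}2\sqrt{\frac Jn}$$

on the $j$th interval. Since $J^3\le n$, this map is nondecreasing with values in $[\frac14,\frac34]$.

An observation amounts to an interval index and a Bernoulli variable with the displayed mean. If two vectors $\tau$ differ in one coordinate, the laws of the sample have Kullback–Leibler divergence at most $4/3$. Their maps differ on that interval only, by $1/(4n)$ in squared norm. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] gives worst-case risk at least $cJ/n\ge cv_n/2$ for every estimator. Applied to the posterior mean, this and Jensen's inequality give $\mathcal R\gtrsim v_n$.

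For the remaining terms, take $\mu$ uniform on $[0,1]$ and $\Xi=\mathrm{id}$. This law lies in every $\mathcal P_\kappa$. It has $\Delta_n\equiv0$ and $W=\exp\{-\frac N2\|T_\theta-T_0\|^2\}$.

*The term $K^{-1/2}$.* We can write $T_\theta(x)=\mathbb E\,\psi(Z)$ with $Z\sim\mathrm{Bin}(K,x)$ and $0\le\psi\le1$. Differentiating gives

$$T_\theta'(x)\le\frac{\mathbb E|Z-Kx|}{x(1-x)}\le3\sqrt K\qquad\text{for }x\in[\tfrac14,\tfrac34].$$

Take $T_0=\mathbf 1_{[1/2,1]}$. Every $T_\theta$ differs from $T_0$ by at least $\frac14$ on an interval of length $1/(12\sqrt K)$ adjacent to $\frac12$. Hence $\mathcal R\gtrsim K^{-1/2}$.

*The term $\min\{1,(\log K)/N\}$.* Put $d^2=c_0\min\{1,(\log K)/N\}$ with $c_0=\min\{a/8,1/3\}$. By the preceding bound, we may assume that $d^2\ge K^{-1/2}$ and that $K$ exceeds a large constant.

Take $T_0(x)=x+\sqrt3\,d\,(1-x)$, so that $T_0\in\mathcal T$ and $\|T_0-\mathrm{id}\|=d$. The two parts of Lemma 3 give

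$$\int W\,d\Pi\ge ce^{-2Nd^2}\ge cK^{-a/4},\qquad\Pi(\|T_\theta-T_0\|\le d/2)\le CK^{-a/2}.$$

Since $W\le1$, the ball of radius $d/2$ has posterior probability at most $CK^{-a/4}\le\frac12$. Thus $\mathcal R\ge d^2/8$.

*The term $(\varrho_N/N)^{2/3}$.* Suppose, for a contradiction, that $\mathcal R=o((\varrho_N/N)^{2/3})$ along some sequence of values of $(n,\omega,K,\kappa)$. By the two preceding bounds, both $K^{-1/2}$ and $\min\{1,(\log K)/N\}$ are $o((\varrho_N/N)^{2/3})$. As $K\ge2$, this forces $N\to\infty$ and $\log K=o(N)$.

Take $T_0(x)=(1+x)/2$. It has a jump, $B>0$ and $D>0$, and $\rho_n\sim\varrho_N$ for either slab. Both conditions on $K$ in Theorem 1 therefore hold. Relation (6) holds because $\Delta_n\equiv0$, so the proof of Theorem 1 applies along this sequence. It shows that $\|T_\theta-T_0\|\ge c(\varrho_N/N)^{1/3}$ with posterior probability at least $\frac12$ eventually, for some $c>0$. This contradicts the assumption and completes the proof. □
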